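# Estimating the Spectrum of a Toeplitz Covariance from Sublinearly Many Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a general $d\times d$ Toeplitz covariance matrix $T$ from Gaussian samples requires reading about $d$ of their entries in total. We ask whether the *eigenvalues* of $T$ are cheaper, and determine by how much.

Assume only $0\preceq T\preceq I$. For every fixed $q\ge2$, the number of entries needed to estimate $\operatorname{tr}(T^q)/d$ to small constant error is $d^{1-1/(2q-1)+o(1)}$. The upper bound uses a random non-adaptive sampling pattern, and the lower bound holds for adaptive algorithms. For deterministic patterns the answer is $d^{1-1/(2q)+o(1)}$, attained by a sparse ruler.

We deduce the limiting minimax error of every continuous spectral sum, at all but countably many exponents of the budget. We also show that estimating all $d$ eigenvalues to average error $\varepsilon$ takes $d^{1-\Theta(\varepsilon)}$ entries.

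## 1 Introduction

The covariance $T\in\mathbb R^{d\times d}$ of a stationary signal on a uniform grid is Toeplitz. Eldar, Li, Musco and Musco [ELMM20] studied its estimation when an algorithm reads only some entries of each sample $x^{(\ell)}\sim\mathcal N(0,T)$. We use two of their cost measures:

1. **Vector sample complexity (VSC):** the number of samples touched.
2. **Total sample complexity (TSC):** the number of entries read, over all samples.

They show that recovering $T$ to small constant error in spectral norm has TSC $\tilde\Theta(d)$. They obtain sublinear bounds when $T$ is close to low-rank.

Many quantities of interest depend only on the eigenvalues of $T$. Examples are the distance from white noise, the entropy, and the fraction of a frequency band that is occupied. These describe how power is distributed without saying which frequencies carry it. This suggests a question.

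> **How much of the spectrum of a full-rank Toeplitz covariance can be learned from far fewer than $d$ entries?**

### 1.1 Our contributions in brief

As the budget grows, the moments of the spectrum become learnable one at a time. We locate every threshold.

| Target | Deterministic patterns | Arbitrary algorithms |
|---|---|---|
| $\operatorname{tr}(T^2)/d$ | $d^{3/4}$ | $d^{2/3}$ |
| $\operatorname{tr}(T^3)/d$ | $d^{5/6}$ | $d^{4/5}$ |
| $\operatorname{tr}(T^q)/d$ | $d^{1-1/(2q)}$ (Thm. 2) | $d^{1-1/(2q-1)}$ (Thm. 1) |
| all eigenvalues, average error $\varepsilon$ | $d^{1-\Theta(\varepsilon)}$ (Thm. 4) | $d^{1-\Theta(\varepsilon)}$ (Thm. 4) |

*Table 1. Optimal TSC, up to factors $d^{o(1)}$. Each entry is both an upper and a lower bound.*

Thus randomizing the pattern saves a polynomial factor over every deterministic pattern, while adaptivity gives no further improvement in the exponent.

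### 1.2 Comparison to prior work

The closest work on spectra is that of Kong and Valiant [KV17]. For unstructured covariances they estimate the $q$-th moment from $O(d^{1-2/q})$ samples and then recover the eigenvalues from the moments. They read whole vectors, so their TSC is at least $d$. We use their passage from moments to eigenvalues.

For Toeplitz matrices, the sublinear results of [ELMM20, LLMM20, KLMMS23] rely on approximate low rank. We know of no earlier sublinear bound on TSC for the spectrum of a general Toeplitz covariance, and of no earlier lower bound for this problem.

## 2 Discussion of Results

For $0\le\alpha<1$, let $\mathcal T(\alpha)$ be the set of real symmetric Toeplitz matrices with $\alpha I\preceq T\preceq I$. Write $\mathcal T=\mathcal T(0)$.

**Problem 1 (Spectral sum estimation).** Fix a continuous $\varphi:[\alpha,1]\to\mathbb R$. Given query access to the entries of i.i.d. samples from $\mathcal N(0,T)$, where $T\in\mathcal T(\alpha)$, estimate $S_\varphi(T)=\operatorname{tr}\varphi(T)/d$.

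The *error* of an algorithm is its expected absolute error, maximized over $T$. An algorithm has a *deterministic pattern* if the positions it reads depend on neither the data nor random coins. These positions may differ from sample to sample. We write $M_q(T)=\operatorname{tr}(T^q)/d$.

### 2.1 What is known

The first moment is the variance of a single entry, so $O(1/\varepsilon^2)$ entries give error $\varepsilon$. For other spectral sums, one can recover $T$ from $\tilde O(d/\varepsilon^2)$ entries [ELMM20] and compute the eigenvalues of the estimate.

### 2.2 What is new: moments

**Theorem 1 (Arbitrary algorithms).** *Fix $q\ge2$.*

*(a) For every $0<\gamma<1/(2q-1)$, a randomized non-adaptive algorithm estimates $M_q$ on $\mathcal T$ with error $o(1)$, VSC $O(\log^2d)$ and TSC at most $d^{1-\gamma}$.*

*(b) There is $\varepsilon_q>0$ such that every algorithm with error at most $\varepsilon_q$, adaptive or not, has TSC $\Omega\big(d^{1-1/(2q-1)}/\log^{4/3}d\big)$.*

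**Theorem 2 (Deterministic patterns).** *Fix $q\ge2$.*

*(a) For every $0<\gamma<1/(2q)$, reading $q$ samples on an explicit sparse ruler gives an estimate of $M_q$ on $\mathcal T$ with error $o(1)$ and TSC at most $d^{1-\gamma}$.*

*(b) There is $\varepsilon_q>0$ such that, for $\gamma>1/(2q)$ and large $d$, every algorithm with a deterministic pattern and TSC at most $d^{1-\gamma}$ has error at least $\varepsilon_q$.*

Here is the intuition for the gap. A ruler with $m$ marks spreads its $m^2$ pairs over all $d$ lags. A set with additive structure sees only about $m$ lags, but sees each about $m$ times. This lowers the variance of a degree-$q$ statistic by a factor $d/m$, provided the lags seen are representative. A random choice makes the statistic unbiased.

The difficulty is that the random choice introduces aliasing terms, which can be much larger than the target. We show that a second, ruler-based measurement determines these terms accurately enough to subtract them. It does so even though it is too noisy to determine the target itself.

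### 2.3 What is new: the whole spectrum

Let $\mathcal E_q(\varphi)$ be the error of best uniform approximation of $\varphi$ on $[\alpha,1]$ by polynomials of degree at most $q$.

**Theorem 3 (All continuous spectral sums).** *Fix $\varphi$, $q\ge1$ and $\gamma\in\big(\frac1{2q+1},\frac1{2q-1}\big)$. As $d\to\infty$, the minimax error for Problem 1 with TSC $d^{1-\gamma}$ converges to $\mathcal E_q(\varphi)$. For deterministic patterns, the same holds when $\gamma\in\big(\frac1{2q+2},\frac1{2q}\big)$.*

In particular, a spectral sum can be estimated consistently from $d^{1-\Omega(1)}$ entries if and only if $\varphi$ is a polynomial. For fixed $\alpha>0$, the numbers $\mathcal E_q(\log)$ decay geometrically. Hence the entropy per coordinate, to a small fixed error $\varepsilon$, has TSC $d^{1-\Theta(1/\log(1/\varepsilon))}$.

**Theorem 4 (All eigenvalues).** *There are constants $c,C>0$ such that the following holds for large $d$ and $C\frac{\log\log d}{\log d}\le\varepsilon\le c$. The optimal TSC for estimating the sorted eigenvalues of $T\in\mathcal T$ with*
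$$\mathbb E\,\frac1d\sum_{i=1}^d|\tilde\lambda_i-\lambda_i(T)|\le\varepsilon$$
*lies between $d^{1-C\varepsilon}$ and $d^{1-c\varepsilon}$. The upper bound reads $O(1/\varepsilon)$ samples on a fixed ruler.*

### 2.4 Related work

Spectral sums have also been estimated from entries of the matrix itself [KO19] and from matrix-vector products [BKM22, MMSUW26]. Butucea and Zgheib [BZ16] test whiteness against smooth Toeplitz alternatives, using complete vectors.

Several ingredients of our proofs come from elsewhere.

- Unbiased moment estimators built from independent samples appear in [LNW14, KV17]. Our ruler is a periodic version of a nested array [PV10].
- Random hashing of frequencies is standard in sparse Fourier transforms [HIKP12], and was applied to rulers in [LLMM20].
- The use of polynomial approximation and moment-matched priors follows [LNS99, WY16]. Lemma 6.1 is a variant of the cumulant expansion of [Bar86].
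- Proving indistinguishability from derivative bounds that hold at every base point follows work on Forrelation [RT19, BS21]. Lemma 6.2 is a Gaussian relative of Fourier growth bounds for decision trees, and its martingale induction is similar to that of [GTW21].

### 2.5 Open questions

**Lower-order factors.** We determine exponents only. The range $\varepsilon\ll\log\log d/\log d$ in Theorem 4 also remains open.

**Efficiency.** Algorithm 2 enumerates $d^{O(1)}$ matrices, with a large exponent depending on $q$ and $\gamma$. Can its TSC be achieved in near-linear time?

## 3 Notation and Preliminaries

Let $[d]=\{1,\dots,d\}$, and write $T_{tu}=a_{t-u}$ with $a_{-s}=a_s$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a probability measure $P$, let $P(\varphi)=\int\varphi\,dP$. The letters $c,C$ denote positive absolute constants.

### 3.1 Variance bounds

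**Fact 3.1.** *Let $\xi_1,\dots,\xi_k$ be independent centered vectors with $\operatorname{Cov}(\xi_i)\preceq\operatorname{diag}(v_i)$. For complex coefficients $c(s)$,*
$$\mathbb E\Big|\sum_s c(s_1,\dots,s_k)\prod_i\xi_i(s_i)\Big|^2\le\sum_s|c(s)|^2\prod_iv_i(s_i).$$
*Multilinear forms in different subsets of the $\xi_i$ are uncorrelated.*

The inequality holds because tensor products preserve the Loewner order on positive semidefinite matrices.

**Claim 3.2 (Lag estimates).** *Let $x\sim\mathcal N(0,T)$ with $T\in\mathcal T$. For each lag $s\ge0$ in some set, choose a nonempty $U_s\subseteq[d-s]$ and put*
$$\tilde a_s=\tilde a_{-s}=\frac1{|U_s|}\sum_{t\in U_s}x_tx_{t+s}.$$
*These estimates are unbiased, and $\operatorname{Cov}(\tilde a)\preceq\operatorname{diag}\big(4/|U_{|s|}|\big)$.*

*Proof.* We have $\sum_sc_s\tilde a_s=x^{\mathsf T}Mx$ for a matrix $M$ with $\|M\|_F^2\le2\sum_s|c_s|^2/|U_{|s|}|$. Since $\|T\|\le1$, this Gaussian quadratic form has variance at most $2\|M\|_F^2$. ∎

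### 3.2 Concentration bounds

**Fact 3.3** ([Min18, Theorem 3.1]). *Let $H$ be a random Hermitian $N\times N$ matrix with $\|\mathbb EH^2\|\le\sigma^2$. Given $\sigma$, $u>0$ and $n$ independent copies of $H$, one can compute a Hermitian matrix within $\sigma\sqrt{u/n}$ of $\mathbb EH$ in operator norm, with failure probability at most $2Ne^{-u/2}$.*

**Fact 3.4** (Burkholder–Davis–Gundy, see [BY82]). *For a continuous martingale $X$ starting at zero and $u\ge2$,*
$$\big\|\sup\nolimits_t|X_t|\big\|_{L^u}\le C\sqrt u\,\big\|\langle X\rangle_\infty^{1/2}\big\|_{L^u}.$$

### 3.3 Moments and approximation

**Fact 3.5** (see [WY16]). *On a compact interval, $2\mathcal E_q(\varphi)$ is the maximum of $P(\varphi)-Q(\varphi)$ over probability measures $P,Q$ whose first $q$ moments agree.*

**Fact 3.6** ([KV17, Propositions 1 and 2]). *Let $W_1$ denote Wasserstein distance.*

*(a) If the vectors of first $q$ moments of two distributions on $[-1,1]$ are at Euclidean distance $\delta$, then $W_1\le C/q+C3^q\delta$.*

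*(b) For even $k$, there are two distributions on $[-1,1]$ with equal first $k-2$ moments and $W_1>1/(2k)$.*

The loss in Theorem 4 is the $W_1$ distance between the empirical distributions of the true and estimated eigenvalues.

## 4 Spectrum Estimation by Ruler

For an integer $2\le L\le d^{1/3}$, define
$$R_L=\{t\in[d]:\ (t\bmod L^2)<L,\ \text{ or }\ L\mid t,\ \text{ or }\ t>d-L^2\}.$$

**Claim 4.1.** *We have $|R_L|\le4d/L$. For $0\le s<d$, the set $U_s=\{t:\ t,t+s\in R_L\}$ has at least $(d-s)/(2L^2)$ elements.*

*Proof.* The size is at most $(d/L+L)+d/L+L^2\le4d/L$. Choose $0\le\rho<L$ with $L\mid\rho+s$. Every $t\in[d-s]$ congruent to $\rho$ modulo $L^2$ lies in $U_s$, which suffices when $d-s\ge L^2$. Otherwise $1\in U_s$. ∎

> **Algorithm 1: Moment estimation by ruler**
>
> 1. Read $q$ independent samples on $R_L$.
> 2. From sample $i$, form the Toeplitz matrix $\tilde T_i$ of lag estimates in Claim 3.2.
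> 3. Return $\tilde M_q=\operatorname{tr}(\tilde T_1\cdots\tilde T_q)/d$.

Each $\tilde T_i$ is the ruler estimator of [ELMM20] applied to a single sample.

**Lemma 4.2.** *$\tilde M_q$ is unbiased and has variance at most $(CL^2\log d)^q/d$.*

*Proof.* Unbiasedness follows from independence. Let $Z_s$ be the indicator matrix of the $s$-th diagonal. Then $\|Z_s\|\le1$, and the matrices $Z_s/\sqrt{d-|s|}$ are orthonormal in the Frobenius inner product. Write $\tilde T_i=T+\sum_s\xi_i(s)Z_s$. By Claims 3.2 and 4.1, $\operatorname{Cov}(\xi_i)\preceq\operatorname{diag}(v)$ with $v(s)=8L^2/(d-|s|)$.

Consider the term of $\tilde M_q$ that has noise in a nonempty set $A$ of factors, and fix $i\in A$. Once the other lags are fixed, its coefficient is $\operatorname{tr}(Z_{s_i}M)/d$ for some $M$ with $\|M\|\le1$. Bessel's inequality gives
$$\sum_{s_i}v(s_i)\frac{|\operatorname{tr}(Z_{s_i}M)|^2}{d^2}\le\frac{8L^2\|M\|_F^2}{d^2}\le\frac{8L^2}d.$$
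Summing over each other lag costs a factor $\sum_sv(s)\le CL^2\log d$. Now apply Fact 3.1 and sum over $A$. ∎

**Proof of Theorem 2(a).** Take $L=\lceil4qd^\gamma\rceil$ in Lemma 4.2. ∎

**Proof of the upper bound in Theorem 4.** Let $q=\lceil C_1/\varepsilon\rceil$ and $L=\lfloor d^{1/(4q)}\rfloor$. Estimate $M_1,\dots,M_q$ from the same $q$ samples. Return a sorted vector in $[0,1]^d$ whose first $q$ moments are closest to the estimates in Euclidean norm. By Lemma 4.2 and Fact 3.6(a), the expected loss is at most
$$C/q+(C\log d)^{q/2}d^{-1/4}.$$
Choose $C_1$ so that the first term is at most $\varepsilon/2$. The lower bound on $\varepsilon$ gives $q\le c'\log d/\log\log d$, with $c'$ as small as we wish. The second term is then at most $d^{-1/8}\le\varepsilon/2$, and the TSC is at most $4qd/L\le d^{1-1/(8q)}$. ∎

## 5 Spectrum Estimation by Random Hashing

This section proves Theorem 1(a). Fix $\gamma<\gamma'<1/(2q-1)$ and a prime $N\in[2d,4d]$. Put
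$$c_0=1-(2q-1)\gamma',\quad r=\lceil2q^2/c_0\rceil,\quad B=\lfloor d^{\gamma'/r}\rfloor,\quad L=B^r,\quad \zeta=L^{2q-1}/N.$$
Then $L=(1-o(1))d^{\gamma'}$ and
$$\zeta B^{q^2}\le d^{-c_0/2}.\tag{1}$$
In this section, implicit constants may depend on $q$ and $\gamma'$. The symbols $\lesssim$ and $\tilde O$ also hide powers of $\log d$.

Let $G$ be the field $\mathbb Z_N$ and $e(y)=\exp(2\pi iy/N)$. Norms and inner products of functions on a finite set use the uniform probability measure, and $\operatorname{avg}$ denotes the corresponding mean. Fourier coefficients are $\hat f(s)=\operatorname{avg}_\omega f(\omega)e(-s\omega)$.

### 5.1 Reduction to a product of bounded functions

Let $\eta=(\log d)^{-q-2}$ and $D=d-\lceil\eta d\rceil$. Obtain $T'$ from $T$ by zeroing the diagonals with $|s|>D$.

Any band truncation of $T$ is an integral of diagonal unitary conjugates of $T$ against a Dirichlet kernel, so it has norm $O(\log d)$. Also, $T-T'$ has rank at most $2\lceil\eta d\rceil$. Telescoping therefore gives
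$$|M_q(T)-M_q(T')|=O(\eta\log^qd)=o(1).$$

Define the real function $f(\omega)=\sum_{|s|\le D}a_se(s\omega)$ on $G$. For each $D'\le D$, the sum $\sum_{|s|\le D'}(1-|s|/d)a_se(s\omega)$ is a Rayleigh quotient of a band truncation, so it is $O(\log d)$. Summation by parts gives $\|f\|_\infty\le K$ for a known $K=O(\eta^{-1}\log d)$ with $K\ge1$.

Since $N\ge2d$, we have $T'_{tu}=\hat f(t-u)$. Let $\chi$ be the indicator of $[d]\subset G$, so that $\sum_g|\hat\chi(g)|=O(\log d)$. Fourier inversion gives
$$\operatorname{tr}(T'^q)=N\sum_{h\in G^{q-1}}\ \prod_{i=1}^q\hat\chi(h_i-h_{i-1})\ \operatorname*{avg}_\omega\prod_{i=1}^qf(\omega+h_i),\tag{2}$$
with the convention $h_0=h_q=0$, which we keep throughout.

The weights in (2), divided by $d$, have absolute sum $\lesssim1$. It therefore suffices to estimate each average in (2), from one common data set, with mean square error $\lesssim d^{-c_0/2}$.

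Fix one such average, and let $f_1,\dots,f_q:G\to[-1,1]$ be the corresponding translates of $f/K$. Define
$$\Lambda(h)=\operatorname*{avg}_\omega\prod_{i=1}^qf_i(\omega+h_i),\qquad h\in G^{q-1}.$$
Our target is $\Lambda(0)$. The entries we read will not depend on which average was fixed.

### 5.2 The hashed statistic

Let $\mathcal I=\{0,\dots,\lceil N/B\rceil-1\}\subset G$. Let $w$ be the indicator of $\mathcal I^r\subset G^r$, scaled to have mean one, so that $\|w\|^2\le L$. Draw $\theta,\beta_1,\dots,\beta_{q-1}$ independently and uniformly from $G^r$, and set
$$Z=\sum_{\substack{s\in G^q\\ s_1+\dots+s_q=0}}\ \prod_{i<q}w(s_i\theta-\beta_i)\prod_{i\le q}\hat f_i(s_i).$$
Expanding each $w$ in its Fourier series gives
$$Z=\Lambda(0)+\sum_{J\ne0}c_J(\beta)\,\Lambda(J\theta),\qquad c_J(\beta)=\prod_{i<q}\hat w(J_i)\,e(-J_i\cdot\beta_i).\tag{3}$$
Here $J$ ranges over $(q-1)\times r$ matrices over $G$, with rows $J_i$. We call the terms with $J\neq0$ the *aliases*.

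**Lemma 5.1.** *There is an estimate $\tilde Z$ with $\mathbb E|\tilde Z-Z|^2\lesssim\zeta$ that reads $q$ samples at positions determined by $(\theta,\beta)$. With probability $1-o(1)$, it reads at most $3q(d/L)\log d$ entries.*

*Proof.* **The pattern.** A *box* is a product of $r$ cyclic intervals in $G$. Factor $i$ of $Z$ uses only lags $|s|\le D$ for which $s\theta$ lies in a certain box of side at most $q|\mathcal I|$. For $i=q$, this follows from $s_q=-\sum_{i<q}s_i$.

The space $G^r$ is covered by $L$ boxes of side $|\mathcal I|$. Hence there is a set $U\subseteq[\lceil\eta d\rceil]$ with $|U|\ge\eta d/L$ such that $U\theta$ lies in one of them. In sample $i$, read the positions $t$ and $t+|s|$ for all $t\in U$ and all lags $s$ used by factor $i$.

Multiplication by $\theta$ maps these positions into three boxes of side at most $(q+1)|\mathcal I|$. Two positions mapped to the same box differ by an integer $u$ with $|u|<d$ such that every coordinate of $u\theta$ is within $(q+1)|\mathcal I|$ of zero. The expected number of such $u$ is $1+O(d/B^r)=O(d/L)$. Markov's inequality gives the claimed size.

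**The error.** Form $\tilde Z$ by replacing each $\hat f_i$ with its estimate from sample $i$, using Claim 3.2 with $U_s=U$. Given $(\theta,\beta)$, the noise vectors are independent and centered, with covariance $\preceq\tilde O(L/N)I$.

Put $g_q=f_q$. For $i<q$, let $g_i$ have Fourier coefficients $w(s\theta-\beta_i)\hat f_i(s)$. Then
$$g_i(\omega)=\sum_{j\in G^r}\hat w(j)e(-j\cdot\beta_i)f_i(\omega+j\cdot\theta),\qquad\text{so}\qquad\mathbb E_{\beta_i}|g_i(\omega)|^2\le L.$$
For nonempty $A\subseteq[q]$, let $g_A=\prod_{i\notin A}g_i$. By Fact 3.1, the term of $\tilde Z-Z$ with noise in $A$ has conditional second moment
$$\lesssim(L/N)^{|A|}\sum_{s\in G^A}\ \prod_{i\in A\setminus\{q\}}w(s_i\theta-\beta_i)^2\ \Big|\hat g_A\Big(-\sum_{i\in A}s_i\Big)\Big|^2.$$
Average over the $\beta_i$ with $i\in A$, apply Parseval, and then average over the remaining $\beta_i$. Each of the $q-1$ shifts contributes a factor at most $L$. The result is at most $(L/N)^{|A|}N^{|A|-1}L^{q-1}\le\zeta$. ∎

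### 5.3 Learning the aliases

In (3), the point $J\theta$ is uniform on the subspace $\operatorname{im}J$. We next learn $\Lambda$ in mean square on every nonzero subspace, with accuracy that improves with the dimension.

Read one sample on $R_L$ and substitute its lag estimates into the formula for $f_i$. By Claims 3.2 and 4.1 and Parseval, this gives a real random function $Y$ with
$$\mathbb EY=f_i,\qquad\operatorname{Cov}\big((Y(\omega))_{\omega\in G}\big)\preceq\tilde O(L^2)I.$$
We call $Y$ a *coarse observation* of $f_i$.

**Lemma 5.2.** *Let $V\subseteq G^{q-1}$ be a subspace of dimension $k\ge1$. From $O(\log^2d)$ samples read on $R_L$, one can compute $\Lambda_V:V\to[-1,1]$ with*
$$\mathbb E\operatorname*{avg}_{h\in V}|\Lambda(h)-\Lambda_V(h)|^2\lesssim\zeta L^{-k}.$$

*Proof.* Call $i,j\in[q]$ equivalent if $h_i=h_j$ for all $h\in V$. For a class $b$ of size $n_b$, let $F_b=\prod_{i\in b}f_i$. On $V$ we have
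$$\Lambda(h)=\operatorname*{avg}_\omega\prod_bF_b(\omega+h_b).$$
Multiplying independent coarse observations gives a function $Y_b=F_b+\xi_b$ with centered noise. By Fact 3.1, $\operatorname{Cov}(\xi_b)\preceq\tilde O(L^{2n_b})I$.

We show how to replace one factor $F_o$ by a known function $v:G\to[-1,1]$, changing $\Lambda$ by $\tilde O(\zeta L^{-k})$ in expected mean square. The argument uses only $|F_b|\le1$ and the covariance bounds. These remain true after the replacement, with $Y_o=F_o=v$. Replacing the classes one at a time, with fresh samples, then proves the lemma.

**Step 1: an operator with small noise.** For $b\ne o$, let $\ell_b(h)=h_b-h_o$. These linear forms on $V$ are nonzero and distinct. They span the dual of $V$, because $h_q=0$. Define $A:L^2(G)\to L^2(V)$ by
$$(Ax)(h)=\operatorname*{avg}_\omega\ x(\omega)\prod_{b\ne o}F_b(\omega+\ell_b(h)).$$
Then $\Lambda|_V=AF_o$. The kernel of $A$ is bounded by one, so $\operatorname{tr}(A^*A)\le1$.

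Substituting independent $Y_b$ for the $F_b$ gives $\tilde A=A+\sum_{S\ne\emptyset}A_S$, where $A_S$ has noise in the set $S$ of classes. Let $n_S=\sum_{b\in S}n_b$, and let $\rho\ge1$ be the rank of the forms $\{\ell_b:b\in S\}$. At least $k-\rho$ classes lie outside $S\cup\{o\}$, so
$$n_S\le q-1-(k-\rho).\tag{4}$$

Let $\Theta$ be a function on a finite vector space over $G$, and let $\pi$ be an affine map of rank $j$ from that space to $G^S$. Grouping terms by the value of $\pi$ and applying Fact 3.1 and Jensen's inequality gives
$$\mathbb E\Big|\operatorname*{avg}_z\Theta(z)\prod_{b\in S}\xi_b(\pi_b(z))\Big|^2\lesssim L^{2n_S}N^{-j}\|\Theta\|^2.$$
We apply this to $\pi=(\omega+\ell_b(h))_{b\in S}$. As a function of $\omega$ it has rank $1$, and as a function of $h$ it has rank $\rho$. As a function of $(\omega,h)$, it has rank at least $2$ when $|S|\ge2$. Using (4) and $L^2\le N$, we obtain, for $\|x\|,\|y\|\le1$,
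$$\mathbb E\|A_Sx\|^2\lesssim\zeta/L,\qquad\mathbb E\|A_S^*y\|^2\lesssim\zeta L^{1-2k}\qquad\text{for all }S,\tag{5}$$
$$\mathbb E\|A_Sx\|^2\lesssim\zeta L^{1-2k}\ \text{ if }|S|=1,\qquad\mathbb E|\langle A_Sx,y\rangle|^2\lesssim\zeta^2L^{-2q}\ \text{ if }|S|\ge2.\tag{6}$$

**Step 2: estimating $A^*A$ at one scale.** Let $\Pi$ be an orthogonal projection with $\|A\Pi\|^2\le\lambda$. Take independent copies $\tilde A,\tilde A'$ and put $X=\Pi\tilde A'^*\tilde A\Pi$. Its mean is $\Pi A^*A\Pi$.

Fix a unit vector $x$ and let $y=\tilde A\Pi x$. By (5), $\mathbb E\|y\|^2\le\lambda+\tilde O(\zeta/L)$. By (6),
$$\mathbb E\|\Pi A^*y\|^2\le\lambda^2+\tilde O\big(\lambda\zeta L^{1-2k}+\zeta^2L^{-2q}\big).$$
Here the terms with $|S|\ge2$ are bounded by testing against $Ae_j$ for an orthonormal basis $(e_j)$, and using $\sum_j\|Ae_j\|^2\le1$. Finally, apply the second bound in (5) to $\tilde A'$:
$$\mathbb E\|Xx\|^2\le\mathbb E\|\Pi A^*y\|^2+\tilde O(\zeta L^{1-2k})\,\mathbb E\|y\|^2\le\lambda^2+\tilde O\big(\lambda\zeta L^{-k}+\zeta^2L^{-2k}\big).$$

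Hence there is $\tau$, with $1/N\le\tau\lesssim\zeta L^{-k}$, such that this is at most $4\lambda^2$ whenever $\lambda\ge\tau$. Since $X^*$ has the same law as $X$, the matrix $H=(X+X^*)/2$ then satisfies $\|\mathbb EH^2\|\le4\lambda^2$. By Fact 3.3, $O(\log d)$ copies give a matrix $\tilde H$ with
$$\|\tilde H-\Pi A^*A\Pi\|\le\lambda/8,$$
except with probability $d^{-3}$. Compressing by $\Pi$, we may assume $\tilde H=\Pi\tilde H\Pi$.

Let $P$ project onto the eigenvectors of $\tilde H$ with eigenvalue above $\lambda/4$. Then $PA^*AP\succeq(\lambda/8)P$. Consequently,
$$\operatorname{rank}P\le8/\lambda,\qquad\|A(\Pi-P)\|^2\le\lambda/4+\lambda/8\le\lambda/2.$$

**Step 3: all scales.** Start with $\Pi=I$ and $\lambda=1$. Repeat Step 2, replacing $(\Pi,\lambda)$ by $(\Pi-P,\lambda/2)$, until $\lambda<\tau$. This gives $O(\log d)$ projections $P_j$ with $\operatorname{rank}P_j\le8\cdot2^j$ and $\|AP_j\|^2\le2^{-j}$. Define the seminorm $\|x\|_*^2=\sum_j2^{-j}\|P_jx\|^2$. By Cauchy–Schwarz,
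$$\|Ax\|^2\lesssim\|x\|_*^2+\tau\|x\|^2\quad\text{for all }x.\tag{7}$$

Take a fresh $Y_o$. Since $n_o\le q-k$, its noise has variance $\lesssim L^{2(q-k)}/N\le\zeta L^{-k}$ along each unit vector of $L^2(G)$. The rank bounds give $\mathbb E\|Y_o-F_o\|_*^2\lesssim\zeta L^{-k}$.

Let $v$ minimize $\|v-Y_o\|_*$ over $[-1,1]^G$. Then $\|v-F_o\|_*\le2\|Y_o-F_o\|_*$ and $\|v-F_o\|\le2$. So (7) yields $\mathbb E\|A(v-F_o)\|^2\lesssim\zeta L^{-k}$. Failures of Step 2 add only $O(d^{-3}\log d)$, because $\|A(v-F_o)\|\le2$ always holds. ∎

### 5.4 The full algorithm

> **Algorithm 2: Moment estimation by hashing**
>
> 1. Draw $\theta,\beta$. If the pattern of Lemma 5.1 exceeds its size bound, return $0$.
> 2. Read $q$ samples on that pattern and $O(\log^2d)$ further samples on $R_L$.
> 3. For each average in (2), compute
> $$\tilde\Lambda=\tilde Z-\sum_{J\ne0}c_J(\beta)\,\Lambda_{\operatorname{im}J}(J\theta),$$
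> reusing the same samples for all averages and all subspaces.
> 4. Substitute the values $K^q\tilde\Lambda$ into (2) and divide by $d$. Return the real part, clipped to $[0,1]$.

**Proof of Theorem 1(a).** The TSC is $\tilde O(d/L)\le d^{1-\gamma}$ for large $d$. Stopping in line 1 adds $o(1)$ to the error, so we analyze the algorithm without it. By (3),
$$\tilde\Lambda-\Lambda(0)=(\tilde Z-Z)+\sum_{J\ne0}c_J(\beta)\,(\Lambda-\Lambda_{\operatorname{im}J})(J\theta).$$
The functions $c_J(\beta)$ are orthogonal and have constant modulus. Moreover, $\beta$, $\theta$ and the samples on $R_L$ are independent. Lemmas 5.1 and 5.2 therefore give
$$\mathbb E|\tilde\Lambda-\Lambda(0)|^2\lesssim\zeta+\zeta\sum_{k=1}^{q-1}L^{-k}\sum_{\operatorname{rank}J=k}|c_J|^2.$$

Since $w$ is a product function, $|c_J|^2=\prod_{i,j}p(J_{ij})$, where $0\le p\le1$ and $\sum_{g\in G}p(g)=N/|\mathcal I|\le B$. A matrix of rank $k$ is determined by the rows and columns through an invertible $k\times k$ submatrix. There are $O(1)$ positions for this submatrix, and those rows and columns contain at most $kr+q^2$ entries. Thus
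$$\sum_{\operatorname{rank}J=k}|c_J|^2=O(B^{kr+q^2})=O(L^kB^{q^2}).$$
By (1), the mean square error is $\lesssim\zeta B^{q^2}\le d^{-c_0/2}$, as required in Section 5.1. ∎

## 6 Lower Bounds

The hard instances are circulant. Let $F=\lfloor(d-1)/2\rfloor$. For $j\in[F]$, put
$$\Pi_j(t,u)=\tfrac2d\cos\big(2\pi j(t-u)/d\big).$$
These are mutually orthogonal projections of rank two. For $\nu>0$ and $\lambda\in[\nu,1]^F$, define
$$T(\lambda)=\nu I+\sum_j(\lambda_j-\nu)\Pi_j.$$
Its eigenvalues are the $\lambda_j$, each twice, and at most two further copies of $\nu$.

Let $q\ge2$, and let $P,Q$ be distributions on $[\nu,1]$ **whose moments of order less than $q$ agree**. We show that few entries cannot distinguish $\lambda\sim P^{\otimes F}$ from $\lambda\sim Q^{\otimes F}$.

### 6.1 Interpolating between the priors

Let $P_t=(1-t)P+tQ$ for $t\in[0,1]$.

**Lemma 6.1.** *For each $t$ there are numbers $c_k$ with $|c_k|\le28$ such that every $g\in C^{2q}[\nu,1]$ satisfies*
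$$\Big|Q(g)-P(g)-\sum_{k=q}^{2q-1}c_kP_t(g^{(k)})\Big|\le51\,\|g^{(2q)}\|_\infty.$$

*Proof.* Define the $c_k$ by
$$\sum_kc_kz^k=\frac{Q(e^{z\lambda})-P(e^{z\lambda})}{P_t(e^{z\lambda})}.$$
Then $c_k=0$ for $k<q$. For $|z|\le1$ we have $\operatorname{Re}e^{z\lambda}\ge e^{-1}\cos1$. Cauchy's estimate therefore gives $|c_k|\le2e^2/\cos1<28$.

Comparing powers of $z$ shows that the left side of the lemma vanishes for polynomials of degree less than $2q$. Subtract a Taylor polynomial from $g$. The remainder has $k$-th derivative at most $\|g^{(2q)}\|_\infty/(2q-k)!$, and $2+28(e-1)<51$. ∎

Fix an algorithm with output in $[0,1]$, and let $\Phi(\lambda)$ be its expected output on $T(\lambda)$. The derivative of $\mathbb E_{P_t^{\otimes F}}\Phi$ in $t$ is a sum of $F$ terms. In the $j$-th term, $\lambda_j$ is integrated against $Q-P$. Applying Lemma 6.1 to each term gives
$$\Big|\frac{d}{dt}\mathbb E\Phi\Big|\le28\sum_{k=q}^{2q-1}\Big|\mathbb E\sum_j\partial_j^k\Phi\Big|+51\sum_j\|\partial_j^{2q}\Phi\|_\infty.\tag{8}$$
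Keeping the sum over $j$ inside the absolute value is essential. Its cancellation produces the exact exponents.

### 6.2 Adaptive algorithms

Suppose the TSC is $m\le d$. We may fix the algorithm's coins. We may also assume that it reads exactly $m$ distinct entries, all among the first $m$ samples. Entries are indexed by $\mathcal P=[m]\times[d]$.

For $\mu\in\mathbb R^{\mathcal P}$, let $\Psi(\mu)$ be the expected output on the array $\mu+\sqrt\nu\,g$, where $g$ is standard Gaussian. This function is smooth, with bounded derivatives.

**Lemma 6.2.** *Let $\Gamma:\mathcal P^n\to\mathbb C$ satisfy $|\Gamma|\le1$. For every $\mu$,*
$$\Big|\sum_{p\in\mathcal P^n}\Gamma(p)\,\partial_{p_1}\cdots\partial_{p_n}\Psi(\mu)\Big|\le n!\,\Big(\frac{Cnm\log d}\nu\Big)^{n/2}.$$
*If $\Gamma$ has at most one nonzero entry on each axis-parallel line, the right side may be divided by $\sqrt m$.*

*Proof.* The entries of $g$ at the successive positions read are i.i.d. standard normals. Realize the $i$-th as $W_i-W_{i-1}$, where $W$ is a Brownian motion. For $\tau\in(i-1,i]$, let $p(\tau)$ be the $i$-th position read. This process is predictable.

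The likelihood ratio of the transcript at $\mu+\sqrt\nu z$ to that at $\mu$ is the stochastic exponential of $\int z_{p(\tau)}\,dW_\tau$ at time $m$. Its homogeneous part of degree $n$ in $z$ is $\sum_pz_{p_1}\cdots z_{p_n}\mathcal J(p)$, where
$$\mathcal J(p)=\int_{0<\tau_1<\dots<\tau_n<m}\ \prod_i\mathbf 1[p(\tau_i)=p_i]\ dW_{\tau_1}\cdots dW_{\tau_n}.$$
The output lies in $[0,1]$. So the left side of the lemma is at most $\nu^{-n/2}$ times a sum of $n!$ terms $\mathbb E|\sum_p\Gamma(p)\mathcal J(p)|$, one for each ordering of the arguments of $\Gamma$. The hypotheses are invariant under reordering, so it suffices to bound one term.

Set $X_0=\Gamma$, and define recursively
$$X_i(\tau;p_{i+1},\dots,p_n)=\int_0^\tau X_{i-1}\big(\sigma;p(\sigma),p_{i+1},\dots,p_n\big)\,dW_\sigma.$$
Then $X_n(m)=\sum_p\Gamma(p)\mathcal J(p)$. Let $X_i^*$ be the maximum of $|X_i|$ over time and over all remaining arguments.

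There are at most $d^{2n}$ choices of these arguments. With $u=2n\log d$, maximizing over them costs at most a factor $e$ in $L^u$. Fact 3.4, applied to real and imaginary parts, gives
$$\|X_i^*\|_{L^u}\le C\sqrt{um}\,\|X_{i-1}^*\|_{L^u}.$$
Iterating proves the first bound.

Under the additional hypothesis, each martingale $X_1$ has quadratic variation at most $1$, because no entry is read twice. The first iteration then saves a factor $\sqrt m$. ∎

**Proposition 6.3.** *Let $\delta=C_0q^3m\log d/(\nu d)$ for a large absolute constant $C_0$, and suppose $\delta\le1/2$. For every algorithm with TSC $m$ and output in $[0,1]$,*
$$\big|\mathbb E_{P^{\otimes F}}\Phi-\mathbb E_{Q^{\otimes F}}\Phi\big|\le C\Big(\frac{d\,\delta^q}{\sqrt m}+d\,\delta^{2q}\Big).$$

*Proof.* We have $\Phi(\lambda)=\mathbb E\Psi(\mu)$, where the rows of $\mu$ are independent $\mathcal N(0,T(\lambda)-\nu I)$ vectors. Differentiating a Gaussian expectation in its covariance gives $\partial_j^k\Phi=\mathbb E\,\mathcal D_j^k\Psi$, where
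$$\mathcal D_j=\frac1d\sum_{\ell\in[m]}\ \sum_{t,u\in[d]}e^{2\pi ij(t-u)/d}\ \partial_{\ell,t}\,\partial_{\ell,u}.\tag{9}$$
Use (9) to define $\mathcal D_j$ for all $j\in\mathbb Z_d$. Lemma 6.2 with $n=2k$ gives $|\mathcal D_j^k\Psi|\le\delta^k$ for $k\le2q$.

The coefficient tensor of $\sum_{j\in\mathbb Z_d}\mathcal D_j^k$ is $d^{1-k}$ times the indicator of two conditions: the sample indices agree in pairs, and
$$\sum_{i=1}^k(t_i-u_i)\equiv0\pmod d.$$
Under these conditions, any one of the $2k$ positions is determined by the others. The second part of Lemma 6.2 gives $|\sum_{j\in\mathbb Z_d}\mathcal D_j^k\Psi|\le d\delta^k/\sqrt m$.

Since $\mathcal D_j=\mathcal D_{-j}$, the sum over $\mathbb Z_d$ is twice the sum over $[F]$, plus at most two terms. Hence $|\sum_{j\in[F]}\partial_j^k\Phi|\le2d\delta^k/\sqrt m$. Substitute into (8) and integrate over $t$. ∎

### 6.3 Deterministic patterns

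Against a known pattern, the adversary can remove all information from the lags that the pattern sees most often.

**Proposition 6.4.** *Fix $q,\nu,P,Q$ and $\gamma>1/(2q)$. For every deterministic pattern of $m\le d^{1-\gamma}$ entries, there are positive definite symmetric circulant matrices $T^\circ(\lambda)$ with the following properties.*

1. *$\sup_\lambda\|T^\circ(\lambda)-T(\lambda)\|=o(1)$.*
2. *For every $[0,1]$-valued algorithm using this pattern on $T^\circ(\lambda)$, the expected outputs under the two priors differ by $o(1)$.*

*Both bounds are uniform in the pattern.*

*Proof.* Let $R_\ell$ be the set read in sample $\ell$. For $s\in\mathbb Z_d$, let $n_s$ count the triples $(\ell,t,u)$ with $t,u\in R_\ell$ and $t-u\equiv s$. Then $\sum_sn_s\le m^2$. Fix $0<\sigma<2q\gamma-1$, and put
$$\kappa=d^\sigma,\qquad H=\{s:\ n_s>\kappa m^2/d\}.$$
The set $H$ is symmetric and has at most $d/\kappa$ elements.

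Let $\Pi_j'$ be $\Pi_j$ with its cyclic diagonals in $H$ zeroed. Let $\bar\lambda$ be the common mean of $P$ and $Q$, and define
$$T''(\lambda)=T(\bar\lambda\mathbf 1)+\sum_j(\lambda_j-\bar\lambda)\Pi_j'.$$
The eigenvalues of $T(\lambda)-T''(\lambda)$ are
$$\sum_j(\lambda_j-\bar\lambda)\big(\psi(\omega-j)+\psi(\omega+j)\big),\qquad\text{where }\ \psi(\omega)=\frac1d\sum_{s\in H}e^{2\pi is\omega/d}.$$
Both $\max|\psi|$ and $\sum_\omega|\psi(\omega)|^2$ are at most $1/\kappa$. By Hoeffding's inequality, the event
$$\mathcal A=\{\|T(\lambda)-T''(\lambda)\|\le\kappa^{-1/4}\}$$
fails with probability at most $2de^{-\sqrt\kappa/2}$ under every $P_t^{\otimes F}$.

Let $\mathcal G$ be the set on which this norm is less than $2\kappa^{-1/4}$. Define $T^\circ=T''$ on $\mathcal G$ and $T^\circ=T$ elsewhere. This gives property 1. In particular, $T^\circ\succeq(\nu/2)I$ for large $d$.

Now let $\Phi$ be the expected output on $T^\circ(\lambda)$, and define $\Psi$ with noise variance $\nu/2$. On $\mathcal G$, derivatives of $\Phi$ are given by (9), restricted to $t,u\in R_\ell$ with $t-u\notin H$. Gaussian integration by parts and orthogonality of Hermite polynomials give
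$$\Big|\sum_p\Gamma(p)\,\partial_{p_1}\cdots\partial_{p_n}\Psi\Big|\le(2/\nu)^{n/2}\sqrt{n!}\ \|\Gamma\|_F.$$
For a single $\mathcal D_j^k$, we have $\|\Gamma\|_F\le(m/d)^k$. For the sum over $j\in\mathbb Z_d$,
$$\|\Gamma\|_F^2=d^{2-2k}\sum_{\substack{s_1+\dots+s_k\equiv0\\ s_i\notin H}}n_{s_1}\cdots n_{s_k}\le\kappa d\,(m/d)^{2k}.$$
Thus, on $\mathcal G$ and for $k\le2q$,
$$|\partial_j^k\Phi|=O(d^{-k\gamma}),\qquad\Big|\sum_{j\in[F]}\partial_j^k\Phi\Big|=O\big(\sqrt{\kappa d}\,d^{-k\gamma}\big).$$

Changing one coordinate of $\lambda$ changes $\|T-T''\|$ by at most $2/\kappa$. So every coordinate segment through a point of $\mathcal A$ lies in $\mathcal G$. In deriving (8), apply Lemma 6.1 only to segments contained in $\mathcal G$, and bound the other terms by $1$. Restricting the resulting expectations to $\mathcal A$ costs $O(d\Pr[\mathcal A^c])$. We obtain
$$\Big|\frac d{dt}\mathbb E\Phi\Big|=O\big(d^{(1+\sigma)/2-q\gamma}+d^{1-2q\gamma}+d\Pr[\mathcal A^c]\big)=o(1).\qquad∎$$

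### 6.4 Completing the proofs

Rescale $\varphi$ to take values in $[0,1]$, and clip the output to that interval. Under $P^{\otimes F}$ we have $\mathbb ES_\varphi(T(\lambda))=P(\varphi)+O(1/d)$, and likewise for $Q$. So if the two expected outputs differ by at most $\Delta$, then
$$2\cdot\text{error}\ \ge\ P(\varphi)-Q(\varphi)-\Delta-O(1/d).\tag{10}$$

For $T^\circ$, take $\nu>\alpha$ and priors supported on $[\nu,\nu']$ with $\nu'<1$. By Weyl's inequality, $T^\circ\in\mathcal T(\alpha)$ for large $d$. By uniform continuity of $\varphi$, (10) then holds with $o(1)$ in place of $O(1/d)$.

**Proof of Theorems 1(b) and 2(b).** Take $\varphi(x)=x^q$. Fact 3.5 gives $P,Q$ on $[1/3,2/3]$ with equal moments below order $q$ and a positive gap $P(\varphi)-Q(\varphi)$.

Let $m=\lfloor c_qd^{1-1/(2q-1)}/\log^{4/3}d\rfloor$. In Proposition 6.3,
$$\frac{d\delta^q}{\sqrt m}=O_q\big(c_q^{\,q-1/2}(\log d)^{(2-q)/3}\big),\qquad d\delta^{2q}\le\Big(\frac{d\delta^q}{\sqrt m}\Big)^2.$$
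For small $c_q$, the difference $\Delta$ is less than half the gap, and (10) proves Theorem 1(b). Using Proposition 6.4 instead proves Theorem 2(b). ∎

**Proof of Theorem 3.** For the upper bound, estimate $M_1,\dots,M_q$ with error $o(1)$. Use Theorem 1(a) or 2(a) with a slightly larger $\gamma$, and estimate $M_1$ directly. Substitute the estimates into the best polynomial approximation of $\varphi$.

For the lower bound, apply Fact 3.5 on an interval $[\nu,\nu']\subset(\alpha,1)$, and use Proposition 6.3 or 6.4 with $q+1$ in place of $q$. This gives $\Delta=o(1)$ when $\gamma>1/(2q+1)$ or $\gamma>1/(2q+2)$, respectively. By (10), the lower limit of the minimax error is at least the best approximation error on $[\nu,\nu']$. By affine rescaling and uniform continuity, this tends to $\mathcal E_q(\varphi)$ as the interval grows to $[\alpha,1]$. ∎

**Proof of the lower bound in Theorem 4.** Let $k$ be the largest even integer at most $1/(64\varepsilon)$, and let $q=k-1$. Rescale the distributions of Fact 3.6(b) to $[1/2,1]$. Their moments below order $q$ agree, and their $W_1$ distance is at least $8\varepsilon$. Hence some $1$-Lipschitz $\varphi:[0,1]\to[0,1]$ has $P(\varphi)-Q(\varphi)\ge8\varepsilon$.

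An eigenvalue estimator with loss $\varepsilon$ gives an estimator of $S_\varphi$ with error at most $\varepsilon$. Suppose its TSC is $m\le d^{1-C_2\varepsilon}$. Since $q\le\log d\le d^\varepsilon$ and $q=\Theta(1/\varepsilon)$, a large constant $C_2$ ensures $\delta\le d^{-2/q}\le1/2$. Proposition 6.3 then gives $\Delta=O(1/d)$, contradicting (10). ∎

## Conclusion

The linear cost of recovering a full-rank Toeplitz covariance does not apply to its spectrum. The $q$-th moment becomes learnable at $d^{1-1/(2q-1)+o(1)}$ entries. Between consecutive thresholds, the moments already available determine the optimal error for every continuous spectral sum. Sparse rulers attain the best exponents among deterministic patterns, and random patterns with additive structure attain the best exponents overall.
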